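# PIPELINED ADAPTIVE ARRAYS WITH CORRELATED SIGNALS: DIMENSION-FREE BOUNDS FOR SUB-GAUSSIAN LINEAR PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pipelined (delayed) LMS algorithm for linearly constrained arrays is analyzed without independence, stationarity or boundedness of the signals. The signals are centered causal linear processes in independent sub-Gaussian variables, and the array outputs forget their past geometrically on a time scale $\tau$. For deterministic delays at most $r$, mean square bounds are proved over every horizon once the gain is below a constant multiple of $1/(\Gamma+(\tau+r)\Lambda)$. Here $\Gamma$ is the absolute sum of the traces of the lagged covariances, and $\Lambda$ bounds the eigenvalues of the covariance. The constants depend only on the sub-Gaussian bound, and not on the dimension or the condition number. When the instantaneous second moments are constant, the bound on the noise term does not contain the delay, and the pipelined and single-processor algorithms agree to first order in the gain. An example shows that the gain condition and the noise term cannot be improved uniformly over this class by more than constant factors.

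**Keywords.** adaptive array, LMS, pipelining, delay, correlated signals, mean square stability, misadjustment.

**AMS subject classification.** 60G35, 62L20, 93E15, 93E35.

## 1. Introduction

A quantitative theory of pipelined adaptive arrays is developed in this paper. Zhu and Yin [17] proposed to let $r$ processors update one weight vector in turn, each working from weights that are $r$ iterations old. They proved almost sure convergence of a truncated version of this scheme, and argued that it is $r$ times as efficient as the usual one. Their argument counts iterations. It gives a real saving only if the pipeline can keep the gain of a single processor and gets the same benefit from each iteration. We prove that it can, for a broad class of non-stationary and correlated signals and uniformly in the size of the array.

Let $y_n\in\mathbb R^d$ be the array output and $\psi_n\in\mathbb R$ the reference signal, $n\ge0$. With a prime denoting transposition, the problem of Frost [8] is to

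$$\text{minimize } E(\psi_n-y_n'x)^2\quad\text{subject to } C'x=\phi. \tag{1.1}$$

The constraint is assumed consistent, and $P=I-CC^\dagger$ is the projection onto the directions that preserve it. We make two assumptions on the signals.

(A1) There are countably many independent variables $\xi_\alpha$, called sources, each with a birth time $s(\alpha)\in\mathbb Z$, such that

$$E\xi_\alpha=0,\qquad E\xi_\alpha^2=1,\qquad (E|\xi_\alpha|^p)^{1/p}\le M\sqrt p\quad(p\ge2).$$

Each entry of $(y_n,\psi_n)$ is an $L^2$-convergent linear combination of the sources born by time $n$.

(A2) Let $\mathcal F_s$ be generated by the sources born by time $s$. There is an integer $\tau\ge1$ such that, for every $s\ge0$ and every finite linear combination $Z$ of entries of $y_s,y_{s+1},\dots$,

$$E\,|E(Z\mid\mathcal F_{s-i\tau})|^2\le4^{-i}EZ^2,\qquad i=1,2,\dots$$

The coefficients in (A1) are deterministic and may vary with $n$, and the covariances may be singular. Time-varying moving averages of finite order in the sources are included. So is every centered, geometrically strongly mixing Gaussian process: take its innovations as sources, and use the bound of the maximal correlation by $2\pi$ times the mixing coefficient [10].

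The results are easiest to describe when the gain $a$ and the instantaneous second moments are constant. Write $Q=Ey_ny_n'$, let $x^*$ be the solution of (1.1) nearest to the initial weights $x_0$, and let $J$ be the minimum. Put

$$\Gamma=\sup_n\sum_m|Ey_n'Py_m|,\qquad \Lambda=\|PQP\|. \tag{1.2}$$

We show that there are $c,K>0$, depending only on $M$, such that the condition

$$\epsilon:=a\big(\Gamma+4(\tau+r)\Lambda\big)\le c \tag{1.3}$$

implies, for every $N$ and all deterministic delays at most $r$,

$$\frac1N\sum_{n<N}E|Q^{1/2}(x_n-x^*)|^2\le K\Big(\frac{|x_0-x^*|^2}{aN}+a\Gamma J\Big). \tag{1.4}$$

The same average for the difference between the pipelined and the single-processor iterates is at most $K\epsilon$ times the right side. Since $\Gamma\ge\operatorname{tr}PQP$, a number of processors equal to the effective rank $\operatorname{tr}PQP/\Lambda$ changes (1.3) by at most a constant factor. Our main theorems allow varying gains and moments, and need no fixed optimum.

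The classical gain and misadjustment rules for LMS [16] and delayed LMS [11] treat successive data vectors as independent. For independent data the delay is known to enter the convergence bounds additively [3], [15]. Butterweck [5] removed independence for long tapped delay lines by an approximate wave theory. Rigorous stability for unbounded dependent data was obtained in [6] and [9], for gains below a threshold that depends on the model.

Explicit bounds for dependent data have multiplied the dimension by the mixing time. Without delay, Mou et al. [12] obtain errors of order $d\,t_{\rm mix}/n$ for Markov data, and a mixing-time factor is unavoidable in the worst case [4]. With delay, the closest result is that of Adibi et al. [1]. Applied to (1.1), it needs $|y_n|^2\le L$ and a gain of order at most $\lambda/(L^2\max(t_{\rm mix},r))$, where $\lambda>0$ is the least eigenvalue of the covariance. These works also cover recursions and signals outside our class.

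In (1.3) there is no least eigenvalue, and the delay is multiplied only by $\Lambda$. Assumption (A2) gives $\Gamma\le4\tau\operatorname{tr}PQP$, so the product of dimension and memory is the worst case. For a delay line, $\Gamma$ is smaller than this by a factor of the order of the number of taps (Section 5). We know of no published bound of the form (1.3)–(1.4) for dependent signals.

The proof uses a Lyapunov function that measures both the size of the error and its dependence on recent sources. The ingredients are the Efron–Stein decomposition [7], a discrete analogue of the Skorokhod isometry [14], and the shrinking norms of the abstract Cauchy–Kowalewski theorem [13]. The linear model of Section 4 is the first term of the perturbation expansion in [2].

Section 2 describes the algorithm and the norms. Mean square boundedness is established in Section 3, convergence and efficiency in Section 4, and Section 5 collects some remarks.

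## 2. The delayed algorithm and its mean

Let the gains $a_n>0$ and the delays $0\le r_n\le\min(r,n)$ be deterministic. Starting from deterministic feasible vectors $x_0$ and $\bar x_0$, define

$$x_{n+1}=x_n+a_nPy_n(\psi_n-y_n'x_{n-r_n}), \tag{2.1}$$

$$\bar x_{n+1}=\bar x_n+a_nP\,E\,y_n(\psi_n-y_n'\bar x_{n-r_n}). \tag{2.2}$$

With $r_n=\min(r,n)$, (2.1) is the untruncated algorithm of [17] after a shift of the index. Let $J_n=E(\psi_n-y_n'\bar x_{n-r_n})^2$ be the mean square error of the mean recursion, and put

$$\Delta_n=x_n-\bar x_n,\qquad u_n=\sqrt{a_n}\,Py_n,\qquad v_n=\sqrt{a_n}\,(\psi_n-y_n'\bar x_{n-r_n}).$$

Since $P\Delta_n=\Delta_n$,

$$\Delta_{n+1}=\Delta_n-u_nf_n+z_n,\qquad f_n=u_n'\Delta_{n-r_n},\qquad z_n=u_nv_n-Eu_nv_n. \tag{2.3}$$

Let $h=\tau+r$ and $W_n=\{m\ge0:|m-n|<2h\}$, and define

$$R_n=Eu_nu_n',\qquad\Lambda_n=\|R_n\|,\qquad\gamma_n=\max_{m\in W_n}\sum_{k\in W_n}|Eu_m'u_k|.$$

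The general form of (1.3) is the following.

(A3) There is $\epsilon\in(0,c]$ such that $\gamma_n+\sum_{m\in W_n}\Lambda_m\le\epsilon$ for all $n$.

Here $c>0$ is a sufficiently small constant depending only on $M$. The letters $K,K_1,K_2$ denote constants depending only on $M$, and $K$ may change from line to line.

**Blocks.** Fix a horizon $N$. Let $I_b$ be the set of integers in $[bh,(b+1)h)\cap[0,N)$, so that $I_{-1}$ is empty. Fix a nonempty block $I_b$ and put

$$W=I_{b-1}\cup I_b,\qquad\gamma=\min_{n\in W}\gamma_n.$$

While working in this block we use only the sources with $j(\alpha):=\lfloor s(\alpha)/h\rfloor\le b$, and give them the weights $w_\alpha=2^{j(\alpha)-b}\le1$.

Let $Z$ be a linear form in $\{y_n:n\in W\}$. By (A2), the sources with $j(\alpha)\le b-2-i$ carry at most a fraction $4^{-i}$ of its variance. Hence $\sum_\alpha w_\alpha^{-1}(EZ\xi_\alpha)^2\le10EZ^2$. Write $u_n=\sum_\alpha A_{n\alpha}\xi_\alpha$ with $A_{n\alpha}\in\mathbb R^d$. With time indices restricted to $W$, and for all real $c_n$, we obtain

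$$\sum_\alpha w_\alpha^{-1}A_{n\alpha}A_{n\alpha}'\le10\Lambda_nI, \tag{2.4a}$$

$$\sum_\alpha w_\alpha^{-1}\Big|\sum_nc_nA_{n\alpha}\Big|^2\le10\gamma\sum_nc_n^2, \tag{2.4b}$$

$$\sum_m|Eu_n'u_m|\le2\gamma,\qquad\|R_n\|\le\Lambda_n\le\gamma\le\epsilon,\qquad\sum_n\Lambda_n\le\epsilon. \tag{2.4c}$$

Assumptions (A2) and (A3) will be used only through (2.4).

We may suppose that there are finitely many sources, each taking finitely many values. To see this, discard all but a large finite set of them, and replace each remaining one by its conditional expectation on a fine finite partition, rescaled to variance one. Then (A1) holds with $2M$, and (2.4) persists with the same $\Lambda_n,\gamma,\epsilon$. The signals converge in every $L^p$, and the iterates are polynomials in the signals, so our estimates pass to the limit. All operators below therefore act on finite dimensional spaces.

**Norms.** Write $\langle F,G\rangle=EF'G$ and $\|F\|^2=\langle F,F\rangle$. Operators on scalar variables act on vectors entry by entry. Let $E_\alpha$ integrate out $\xi_\alpha$, and define

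$$D_\alpha=I-E_\alpha,\qquad L_\alpha F=E_\alpha(\xi_\alpha F),\qquad B_\alpha F=D_\alpha(\xi_\alpha D_\alpha F).$$

Then $B_\alpha$ is self-adjoint, $L_\alpha^*=\xi_\alpha E_\alpha$, and $\xi_\alpha D_\alpha=L_\alpha+B_\alpha$. Operators belonging to different sources commute.

Centering at most doubles an $L^p$ norm, so Hölder's inequality gives

$$\|B_\alpha^k\xi_\alpha\|\le2^k(E|\xi_\alpha|^{2k+2})^{1/2}\le(K\sqrt{k+1})^{k+1}.$$

Also $B_\alpha\xi_\alpha=\xi_\alpha^2-1$. Summing the exponential series, we can choose $\kappa=\kappa(M)>0$ so that $H_\alpha=D_\alpha+\kappa B_\alpha^2$ satisfies

$$\|e^{4H_\alpha}\xi_\alpha\|+\|e^{4H_\alpha}(\xi_\alpha^2-1)\|\le K. \tag{2.5}$$

The norms of block $b$ are defined by

$$H=\sum_\alpha w_\alpha H_\alpha,\qquad\|F\|_t=\|e^{tH}F\|,\qquad[F]_t=\|H^{1/2}F\|_t.$$

Subscripts on norms always have this meaning, and $\langle\cdot,\cdot\rangle_t$ is the inner product of $\|\cdot\|_t$. The norms increase with $t$, and

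$$[F]_t\le K\|F\|_{t+1/4},\qquad|\langle F,G\rangle|\le\|F\|_{-t}\|G\|_t.$$

The weight of a source is halved from one block to the next. Thus, if $F$ depends only on sources with $j(\alpha)\le b$,

$$\|F\|_{2t}\text{ in block }b+1\quad\text{equals}\quad\|F\|_t\text{ in block }b. \tag{2.6}$$

Remark: The seminorm $[F]_t$ measures how much $F$ depends on recent sources, and it controls every error caused by correlation. By (2.6), we may enter each block with the norm $\|\cdot\|_2$ and leave it with $\|\cdot\|_1$. The difference pays for those errors.

## 3. Boundedness

We first prove four lemmas for a fixed block, with time indices in $W$. Split multiplication by $u_n$ as $u_n^++u_n^-$, where

$$u_n^+F=\sum_\alpha A_{n\alpha}\xi_\alpha E_\alpha F,\qquad u_n^-F=\sum_\alpha A_{n\alpha}\xi_\alpha D_\alpha F.$$

For a random vector $X$, define $u_n^\pm\cdot X$ by the same formulas with $A_{n\alpha}'$ in place of $A_{n\alpha}$. Then $u_n'X=u_n^+\cdot X+u_n^-\cdot X$.

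**Lemma 3.1.** *For $|t|\le4$, scalar variables $F,G,F_n$ and random vectors $X,Y$,*

$$\|u_n^-F\|_t^2\le K\Lambda_n[F]_t^2, \tag{3.1a}$$

$$\sum_n\|u_n^-\cdot X\|_t^2\le K\gamma[X]_t^2, \tag{3.1b}$$

$$\|u_n^+\cdot X\|_t^2\le K\|R_n^{1/2}X\|_t^2+K\Lambda_n[X]_t^2, \tag{3.1c}$$

$$\Big\|\sum_nu_n^+F_n\Big\|_t^2\le K\gamma\sum_n\|F_n\|_t^2+K\Big(\sum_n\sqrt{\Lambda_n}\,[F_n]_t\Big)^2, \tag{3.1d}$$

$$|\langle u_n^+F,u_m^+G\rangle-(Eu_n'u_m)\langle F,G\rangle|\le K\sqrt{\Lambda_n\Lambda_m}\,[F]_{-t}[G]_t, \tag{3.1e}$$

$$|\langle u_n^+\cdot Y,u_n^+\cdot X\rangle-\langle Y,R_nX\rangle|\le K\Lambda_n[Y]_{-t}[X]_t. \tag{3.1f}$$

Proof: Let $\eta_\alpha^t=e^{tw_\alpha H_\alpha}\xi_\alpha$ and $L_\alpha^tF=E_\alpha(\eta_\alpha^tF)$. The variable $\eta_\alpha^t$ is a centered function of $\xi_\alpha$, of norm at most $K$ by (2.5). Hence $\|L_\alpha^tF\|\le K\|D_\alpha F\|$. Moreover

$$e^{tH}L_\alpha^*=(L_\alpha^t)^*e^{tH},\qquad e^{tH}L_\alpha=L_\alpha^{-t}e^{tH},$$

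while $D_\alpha$ and $B_\alpha$ commute with $H$. It follows that

$$\sum_\alpha w_\alpha\big(\|D_\alpha F\|_t^2+\|L_\alpha F\|_t^2+\|\xi_\alpha D_\alpha F\|_t^2+\|L_\alpha^te^{tH}F\|^2\big)\le K[F]_t^2. \tag{3.2}$$

A bound on the norm of a matrix remains valid when the matrix acts on arrays of Hilbert space elements. So (2.4a) gives, in any Hilbert norm,

$$\Big\|\sum_\alpha A_{n\alpha}F_\alpha\Big\|^2\le10\Lambda_n\sum_\alpha w_\alpha\|F_\alpha\|^2,\qquad|A_{n\alpha}|^2\le10\Lambda_nw_\alpha. \tag{3.3}$$

Now (3.1a) follows from (3.2) and (3.3), and (3.1b) from (3.2) and the transpose of (2.4b).

Since $L_\alpha L_\alpha^*=I-D_\alpha$, any scalar or vector variables $g_\alpha,k_\alpha$ satisfy

$$\begin{aligned}\Big\langle\sum_\alpha L_\alpha^*g_\alpha,\sum_\beta L_\beta^*k_\beta\Big\rangle={}&\sum_\alpha\langle g_\alpha,k_\alpha\rangle+\sum_{\alpha,\beta}\langle L_\beta g_\alpha,L_\alpha k_\beta\rangle\\&-\sum_\alpha\big(\langle D_\alpha g_\alpha,D_\alpha k_\alpha\rangle+\langle L_\alpha g_\alpha,L_\alpha k_\alpha\rangle\big).\end{aligned} \tag{3.4}$$

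For (3.1e) take $g_\alpha=A_{n\alpha}F$ and $k_\beta=A_{m\beta}G$. For (3.1f) take $g_\alpha=A_{n\alpha}'Y$ and $k_\beta=A_{n\beta}'X$. The first sum on the right is the main term. The double sum equals, respectively,

$$\Big\langle\sum_\beta A_{m\beta}L_\beta F,\sum_\alpha A_{n\alpha}L_\alpha G\Big\rangle,\qquad\sum_{i,l=1}^d\Big\langle\sum_\beta A_{n\beta,l}L_\beta Y_i,\sum_\alpha A_{n\alpha,i}L_\alpha X_l\Big\rangle. \tag{3.5}$$

These expressions and the last sum in (3.4) have the required bounds by (3.2), (3.3) and the Cauchy–Schwarz inequality.

The same expansion with $L_\alpha^t$ in place of $L_\alpha$ gives

$$\Big\|\sum_\alpha L_\alpha^*g_\alpha\Big\|_t^2\le K\sum_\alpha\|g_\alpha\|_t^2+\sum_{\alpha,\beta}\langle L_\beta^te^{tH}g_\alpha,L_\alpha^te^{tH}g_\beta\rangle.$$

For (3.1c) take $g_\alpha=A_{n\alpha}'X$, so that the first sum is $\|R_n^{1/2}X\|_t^2$. For (3.1d) take $g_\alpha=\sum_nA_{n\alpha}F_n$ and bound the first sum by (2.4b). In both cases the double sum factors as in (3.5), in the second case for each pair $(n,m)$, and (3.2), (3.3) apply. ∎

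**Lemma 3.2.** *Let $|t|\le4$, $j,k\ge1$ and $|\chi_{nm}|\le1$. Suppose that for all $n,m$,*

$$\max\big(\|F_n\|_{-t},\,j^{-1/2}[F_n]_{-t}\big)\le p_n,\qquad\max\big(\|G_m\|_t,\,k^{-1/2}[G_m]_t\big)\le q_m,$$

$$k\sum_m|\chi_{nm}|\Lambda_m\le\omega_1,\qquad j\sum_n|\chi_{nm}|\Lambda_n\le\omega_2.$$

*Then, with $|p|$ and $|q|$ the Euclidean norms,*

$$\Big|\sum_{n,m}\chi_{nm}\langle u_nF_n,u_mG_m\rangle\Big|\le K\sqrt{(\gamma+\omega_1)(\gamma+\omega_2)}\;|p|\,|q|.$$

Proof: Split both factors. By (3.1a) and (3.1e), the terms with equal signs contribute at most

$$K\sum_{n,m}|\chi_{nm}|\big(|Eu_n'u_m|+\sqrt{jk\Lambda_n\Lambda_m}\big)p_nq_m\le K(\gamma+\sqrt{\omega_1\omega_2})|p||q|.$$

For the terms with $u_n^-$ and $u_m^+$, sum over $m$ first. By (3.1d) and the Cauchy–Schwarz inequality,

$$\Big\|\sum_m\chi_{nm}u_m^+G_m\Big\|_t^2\le K(\gamma+\omega_1)\sum_m|\chi_{nm}|q_m^2.$$

By (3.1a), these terms contribute at most

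$$K\sqrt{\gamma+\omega_1}\sum_np_n\Big(j\Lambda_n\sum_m|\chi_{nm}|q_m^2\Big)^{1/2}\le K\sqrt{(\gamma+\omega_1)\omega_2}\,|p||q|.$$

The remaining terms are symmetric to these. ∎

Multiplication by $u_n'u_m$ costs some of the exponent $t$, and a block may contain arbitrarily many such multiplications. The next lemma uses their order in time to keep the total cost fixed. Put

$$t_n=\frac74-\frac1{2\epsilon}\Big(\sum_{m\in W,\,m<n}\Lambda_m+\frac{\Lambda_n}2\Big)\in\Big[\frac54,\frac74\Big].$$

**Lemma 3.3.** *If $|\chi_{nm}|\le1$, then*

$$\sum_n\Big\|\sum_{m<n}\chi_{nm}\,u_n'u_m\,G_m\Big\|_{t_n}^2\le K\epsilon^2\sum_m\|G_m\|_{t_m}^2.$$

Proof: By duality, it suffices to bound $\sum_{m<n}\chi_{nm}\langle u_nF_n,u_mG_m\rangle$ by

$$K\epsilon\Big(\sum_n\|F_n\|_{-t_n}^2\Big)^{1/2}\Big(\sum_m\|G_m\|_{t_m}^2\Big)^{1/2}. \tag{3.6}$$

Let $\Pi_k$, $k\ge1$, be the spectral projection of $H$ for $[k-1,k)$. Suppose first that $F_n=\Pi_jF_n$ and $G_m=\Pi_kG_m$ for all $n,m$. For $m<n$ put

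$$\rho_{nm}=e^{-k(t_m-t_n)}\le\exp\Big(-\frac k{4\epsilon}\sum_{l=m}^n\Lambda_l\Big).$$

Comparison with $\int_0^\infty ke^{-ks/(4\epsilon)}ds$ gives

$$k\sum_{m:\,m<n}\rho_{nm}\Lambda_m\le4\epsilon,\qquad j\sum_{n:\,n>m}\rho_{nm}\Lambda_n\le4\epsilon\,\frac jk\le4\epsilon(1+|j-k|).$$

The bilinear form is unchanged if $\chi_{nm},F_n,G_m$ are replaced by $\chi_{nm}\rho_{nm}$, $e^{-kt_n}F_n$, $e^{kt_m}G_m$. Take $t=3$ if $j\ge k$, and $t=-3$ otherwise. Then $(t-t_n)(j-k)\ge|j-k|$, and so

$$\|e^{-kt_n}F_n\|_{-t}\le Ke^{-tk}e^{-|j-k|}\|F_n\|_{-t_n},\qquad\|e^{kt_m}G_m\|_t\le Ke^{tk}\|G_m\|_{t_m}.$$

Lemma 3.2 now gives (3.6) with the additional factor $(1+|j-k|)^{1/2}e^{-|j-k|}$. This factor is summable in $j-k$, and the projections $\Pi_k$ are orthogonal in every norm $\|\cdot\|_t$. Summation over $j$ and $k$ proves (3.6) in general. ∎

We turn to the noise. Put $S_b=\gamma\sum_{n\in W}a_nJ_n$ and $Z(\nu)=\sum_{m\in W,\,m<\nu}z_m$.

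**Lemma 3.4.** *If $Z$ is the sum of the $z_m$ over any subset of $W$, then for every random vector $X$,*

$$\|Z\|_3^2\le KS_b,\qquad|\langle X,Z\rangle_1|\le K\sqrt{S_b}\,[X]_1. \tag{3.7}$$

*For any deterministic indices $\nu(n)\in W$,*

$$\sum_n\|u_n'Z(\nu(n))\|_2^2\le K\epsilon S_b. \tag{3.8}$$

Proof: Write $v_m=\sum_\beta\theta_{m\beta}\xi_\beta$, so that $\sum_\beta\theta_{m\beta}^2=a_mJ_m$. Then

$$Z=\sum_{\alpha,\beta}T_{\alpha\beta}(\xi_\alpha\xi_\beta-\delta_{\alpha\beta}),\qquad T_{\alpha\beta}=\sum_m\theta_{m\beta}A_{m\alpha},$$

where $m$ runs over the subset. By (2.4b), $\sum_{\alpha,\beta}w_\alpha^{-1}|T_{\alpha\beta}|^2\le10S_b$.

The variable $\xi_\alpha\xi_\beta-\delta_{\alpha\beta}$ belongs to the space of functions of $\xi_\alpha,\xi_\beta$ alone that are centered in each of them. For distinct sets $\{\alpha,\beta\}$ these spaces are orthogonal. They are invariant under $H$, and $H\ge\max(w_\alpha,w_\beta)$ on them. By (2.5), $\|Z\|_3^2+\|H^{-1/2}Z\|_3^2\le KS_b$, which proves (3.7).

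For (3.8) we may assume $\gamma>0$. By (2.4c), $W$ can be cut into at most $2\epsilon/\gamma$ consecutive intervals, on each of which $\sum\Lambda_m\le2\gamma$. Let $i(n)$ label the interval containing $\nu(n)$, and let $Z^i$ be the sum of the $z_m$ over the intervals before the $i$th. Then

$$Z(\nu(n))=Z^{i(n)}+\sum_m\chi_{nm}u_mv_m-\sum_m\chi_{nm}Eu_mv_m,$$

where $\chi_{nm}$ indicates that $m<\nu(n)$ lies in interval $i(n)$. We bound the three contributions to (3.8) in turn.

By (3.1b), (3.1c) and (3.7),

$$\sum_{n:\,i(n)=i}\|u_n'Z^i\|_2^2\le K\Big(\gamma+\sum_{n:\,i(n)=i}\Lambda_n\Big)S_b,$$

and the sum over $i$ is at most $K\epsilon S_b$.

For the second term apply Lemma 3.2 with $t=3$, $j=k=1$, $G_m=v_m$, $\omega_1=2\gamma$ and $\omega_2=\epsilon$. We may take $p_n=K\|F_n\|_{-2}$ and, by (2.5), $q_m=K\sqrt{a_mJ_m}$. Duality gives the bound $K\epsilon S_b$.

Finally, $|Eu_mv_m|^2\le\Lambda_ma_mJ_m$. So the third term is a deterministic vector of squared length at most $2S_b$, and by (2.5) it contributes at most $K\sum_n\Lambda_nS_b$. ∎

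We now define the Lyapunov function. Let $X_b=\Delta_{\min(bh,N)}$. In the norms of block $b$, put

$$V_b=\|X_b\|_2^2,\qquad\mathcal D_b=\|X_b\|_2^2-\|X_b\|_1^2,\qquad\mathcal Q_b=\sum_{n\in I_b}\|R_n^{1/2}X_b\|_1^2,$$

$$\mathcal G_b=\mathcal Q_b+\epsilon\mathcal D_b,\qquad\Phi_b=\sum_{n\in I_b}\|f_n\|_{t_n}^2,\qquad\Phi_{-1}=0.$$

Then $V_0=|\Delta_0|^2$ and $V_b\ge E|X_b|^2$. By (2.6), still in the norms of block $b$,

$$V_{b+1}=\|X_{b+1}\|_1^2,\qquad\sum_{m\in I_{b-1}}\|f_m\|_{t_m}^2\le\Phi_{b-1}.$$

**Lemma 3.5.** *Under (A1)–(A3),*

$$\Phi_b\le K(\mathcal G_b+\epsilon^2\Phi_{b-1}+\epsilon S_b), \tag{3.9}$$

$$V_{b+1}\le V_b-\tfrac12\mathcal D_b-(2-K_1\epsilon)\mathcal Q_b+K_1\epsilon\Phi_{b-1}+K_1S_b. \tag{3.10}$$

Proof: We omit the subscript $b$ where possible, and sums in $n$ run over $I_b$. Since $se^{7s/2}\le2(e^{4s}-e^{2s})$ for $s\ge0$, we have $[X]_{7/4}^2\le2\mathcal D$. Also $\sum_n\|R_n^{1/2}X\|_{7/4}^2\le\mathcal G$. Hence (3.1b) and (3.1c) give

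$$\sum_n\|u_n'X\|_{7/4}^2\le K\mathcal G. \tag{3.11}$$

For $n\in I_b$ the index $n-r_n$ lies in $W$. By (2.3), $f_n=u_n'X+e_n$, where

$$e_n=u_n'\big(Z(n-r_n)-Z(bh)\big)-\sum_{m\in W}\chi_{nm}u_n'u_mf_m.$$

Here $\chi_{nm}=1_{\{m<n-r_n\}}-1_{\{m<bh\}}$, which vanishes for $m\ge n$. Lemmas 3.3 and 3.4 give

$$\mathcal E:=\sum_n\|e_n\|_{t_n}^2\le K\epsilon^2(\Phi_b+\Phi_{b-1})+K\epsilon S.$$

By (3.11), $\Phi_b\le K\mathcal G+2\mathcal E$. For small $c$ this proves (3.9), and also

$$\mathcal E\le K\epsilon(\epsilon\mathcal G+\epsilon\Phi_{b-1}+S). \tag{3.12}$$

Write $X_{b+1}=X-U+Z$, with $U=\sum_nu_nf_n$ and $Z=\sum_nz_n$. Since $t_n\ge5/4$, (3.1a), (3.1d) and (3.7) yield

$$\|U\|_1^2\le K\epsilon\Phi_b,\qquad\|Z\|_1^2\le KS. \tag{3.13}$$

The same bounds hold for the partial sums of $U$ and $Z$.

Let $\bar R=\sum_nR_n$. Take any random vector $\tilde X$, and define $\tilde{\mathcal D},\tilde{\mathcal Q},\tilde{\mathcal G}$ from it as we did for $X$. With $Y=e^{2H}\tilde X$,

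$$\langle\tilde X,U\rangle_1=\sum_n\langle u_n'Y,u_n'X\rangle+\sum_n\langle u_n'Y,e_n\rangle.$$

Note that $[Y]_{-1}=[\tilde X]_1$ and $\|R_n^{1/2}Y\|_{-1}=\|R_n^{1/2}\tilde X\|_1$. In the first sum, apply (3.1f) with $t=1$ to the terms with two plus signs. Bound all other terms by (3.1b) and (3.1c), using $t=-1$ for $Y$ and $t=1$ for $X$. The result is

$$|\langle\tilde X,U-\bar RX\rangle_1|\le K\sqrt{\epsilon\tilde{\mathcal D}\mathcal G}+K\sqrt{\tilde{\mathcal G}(\epsilon\mathcal D+\mathcal E)}. \tag{3.14}$$

Now expand $\|X-U+Z\|_1^2$, using (3.7), (3.13), and (3.14) with $\tilde X=X$:

$$V_{b+1}\le V_b-\mathcal D-2\mathcal Q+K\Big(\sqrt{\mathcal D(\epsilon\mathcal G+S)}+\sqrt{\mathcal G\mathcal E}+\epsilon\Phi_b+S\Big).$$

By (3.9) and (3.12), the last term is at most $\frac14\mathcal D+K(\epsilon\mathcal G+\epsilon\Phi_{b-1}+S)$. As $\epsilon\mathcal G=\epsilon\mathcal Q+\epsilon^2\mathcal D$, (3.10) follows. ∎

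**Theorem 3.6.** *Assume (A1)–(A3), and put*

$$\mathcal B_N=|\Delta_0|^2+\sum_{n<N}\gamma_na_nJ_n.$$

*Then, for every $N$,*

$$E|\Delta_N|^2+\sum_{n<N}a_nE(y_n'\Delta_{n-r_n})^2+\sum_{n<N}E|R_n^{1/2}\Delta_n|^2\le K\mathcal B_N. \tag{3.15}$$

Remark: No excitation condition is needed, and the optimal weights may move arbitrarily. Take $\bar x_0=x_0$ and a constant gain. Then (3.15) says that the outputs of (2.1) and (2.2) differ, in total mean square, by at most $Ka\Gamma\sum_{n<N}J_n$.

Proof: Summing (3.9) over the blocks gives $\sum\Phi_b\le K\sum(\mathcal G_b+S_b)$. Insert this in the sum of (3.10), and note that $\sum_bS_b\le2\sum_{n<N}\gamma_na_nJ_n$. For small $c$ we get

$$\max_bV_b+\sum_b(\mathcal D_b+\mathcal Q_b+\Phi_b+S_b)\le K\mathcal B_N. \tag{3.16}$$

This bounds the first two terms of (3.15). For $n\in I_b$, (3.13) gives $E|\Delta_n-X_b|^2\le K(\epsilon\Phi_b+S_b)$. Thus block $b$ contributes at most $2\mathcal Q_b+K\epsilon(\epsilon\Phi_b+S_b)$ to the third term. ∎

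## 4. Convergence and efficiency

Let $\mathcal L$ be a nonzero subspace containing $\Delta_0$ and, almost surely, every $Py_n$. Let $\lambda_n\ge0$ be the least eigenvalue of $R_n$ on $\mathcal L$.

**Theorem 4.1.** *Under (A1)–(A3), for every $N$,*

$$E|\Delta_N|^2\le\pi_0|\Delta_0|^2+K\sum_{n<N}\pi_n\gamma_na_nJ_n,\qquad\pi_n=\exp\Big(-(2-K_2\epsilon)\sum_{m=n}^{N-1}\lambda_m\Big),$$

*where $K_2\epsilon\le1$.*

Proof: Put $\Psi_b=V_b+2K_1\epsilon\Phi_{b-1}$. For small $c$, Lemma 3.5 gives

$$\Psi_{b+1}\le V_b-\tfrac14\mathcal D_b-(2-K_2\epsilon)\mathcal Q_b+\tfrac32K_1\epsilon\Phi_{b-1}+KS_b.$$

Let $\ell_b=\sum_{n\in I_b}\lambda_n\le\epsilon\le1/8$. Since $X_b$ takes its values in $\mathcal L$, we have $\mathcal Q_b\ge\ell_b(V_b-\mathcal D_b)$. Therefore

$$\Psi_{b+1}\le\big(1-(2-K_2\epsilon)\ell_b\big)\Psi_b+KS_b.$$

Iterate from $\Psi_0=|\Delta_0|^2$, and observe that $\pi_n$ changes by a factor at most $e^{2\epsilon}$ across two consecutive blocks. ∎

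We next identify the leading part of the error. Consider the linear model without delay,

$$\Delta^\circ_{n+1}=(I-R_n)\Delta^\circ_n+z_n,\qquad\Delta_0^\circ=\Delta_0. \tag{4.1}$$

**Theorem 4.2.** *Under (A1)–(A3), for every $N$,*

$$E|\Delta_N-\Delta_N^\circ|^2+\sum_{n<N}E|R_n^{1/2}(\Delta_n-\Delta_n^\circ)|^2\le K\epsilon\,\mathcal B_N.$$

Proof: We keep the notation of Lemma 3.5. Let $X_b^\circ=\Delta^\circ_{\min(bh,N)}$, $\tilde X_b=X_b-X_b^\circ$ and $\tilde V_b=\|\tilde X_b\|_2^2$. In block $b$ put

$$U^\circ=\sum_nR_n(\Delta_n^\circ-X^\circ),\qquad\mathcal E^\circ=\sum_n\|R_n^{1/2}(\Delta_n^\circ-X^\circ)\|_1^2.$$

By the Cauchy–Schwarz inequality, every partial sum over the block satisfies

$$\Big\|\sum_mR_m\Delta_m^\circ\Big\|_1^2\le K\epsilon(\mathcal Q+\tilde{\mathcal Q}+\mathcal E^\circ). \tag{4.2}$$

Together with (4.1) and (3.7), this gives, for small $c$,

$$\mathcal E^\circ\le K\epsilon(S+\epsilon\mathcal Q+\epsilon\tilde{\mathcal Q}). \tag{4.3}$$

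The noise cancels in $\Delta_n-\Delta_n^\circ$. So by (3.13), (4.2) and (4.3), throughout the block and at its end,

$$\|\Delta_n-\Delta_n^\circ-\tilde X\|_1^2\le K\epsilon(\Phi_b+\mathcal Q+\tilde{\mathcal Q}+S). \tag{4.4}$$

Furthermore,

$$\tilde X_{b+1}=\tilde X-\bar R\tilde X-(U-\bar RX)+U^\circ,\qquad|\langle\tilde X,U^\circ\rangle_1|\le\sqrt{\tilde{\mathcal Q}\mathcal E^\circ}.$$

Expanding the square and using (3.14) and (4.4), we obtain

$$\begin{aligned}\tilde V_{b+1}\le{}&\tilde V_b-\tilde{\mathcal D}-2\tilde{\mathcal Q}+K\sqrt{\epsilon\tilde{\mathcal D}\mathcal G}+K\sqrt{\tilde{\mathcal G}(\epsilon\mathcal D+\mathcal E+\mathcal E^\circ)}\\&+K\epsilon(\Phi_b+\mathcal Q+\tilde{\mathcal Q}+S).\end{aligned}$$

By (3.12), (4.3) and Young's inequality, for small $c$,

$$\tilde V_{b+1}\le\tilde V_b-\tilde{\mathcal Q}_b+K\epsilon(\mathcal D_b+\mathcal Q_b+\Phi_b+\Phi_{b-1}+S_b).$$

Since $\tilde V_0=0$, summation and (3.16) give $\max_b\tilde V_b+\sum_b\tilde{\mathcal Q}_b\le K\epsilon\mathcal B_N$. The times inside the blocks are covered by (4.4). ∎

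We can now settle the efficiency question for signals satisfying (A1) and (A2). In the model of [17], the second moments of $(y_n,\psi_n)$ are a positive scalar $m_n$ times a fixed matrix. Using the gains $a/m_n$ amounts to dividing the signals by $\sqrt{m_n}$, which preserves both assumptions. We therefore take $m_n=1$. The lagged covariances may still be non-stationary.

**Corollary 4.3.** *Assume (A1) and (A2). Let the second moments of $(y_n,\psi_n)$ be constant, with $PQP\ne0$, and let the constant gain $a$ satisfy (1.3). Then the following hold.*

*(i) The bound (1.4) is valid. If $\lambda$ is the least nonzero eigenvalue of $PQP$, then*

$$E|x_N-x^*|^2\le e^{-a\lambda N}|x_0-x^*|^2+Ka\Gamma J/\lambda.$$

*(ii) If $\hat x_n$ is the algorithm without delay, with the same gain, signals and initial value, then*

$$\frac1N\sum_{n<N}E|Q^{1/2}(x_n-\hat x_n)|^2\le K\epsilon\Big(\frac{|x_0-x^*|^2}{aN}+a\Gamma J\Big).$$

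*(iii) Suppose also that the residuals $\psi_n-y_n'x^*$ are mutually uncorrelated and independent of the process $\{y_n\}$. Then every limit point, as $N\to\infty$, of the left side of (1.4) is within $K\sqrt\epsilon\,a\Gamma J$ of $\frac12aJ\operatorname{tr}PQP$.*

Proof: The solution nearest to $x_0$ is $x^*=x_0+(PQP)^\dagger P\,Ey_n(\psi_n-y_n'x_0)$, and $\bar x_n\equiv x^*$ solves (2.2). For this choice $J_n=J$ and $\gamma_n\le a\Gamma$, and (1.3) implies (A3). Part (i) follows from Theorems 3.6 and 4.1, with $\mathcal L$ the range of $PQP$.

The process (4.1) now does not depend on the delays. Theorem 4.2, applied to $x_n$ and to $\hat x_n$, gives (ii).

In (iii) the $z_n$ are uncorrelated, with covariance $a^2J\,PQP$. If $\mu_i$ are the eigenvalues of $PQP$, then

$$E|Q^{1/2}\Delta_n^\circ|^2\to J\sum_i\frac{a\mu_i}{2-a\mu_i}.$$

This limit is within $K\epsilon a\Gamma J$ of $\frac12aJ\operatorname{tr}PQP$. Theorem 4.2 and the Cauchy–Schwarz inequality finish the proof. ∎

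Remark: Suppose $J>0$ and $0<\eta\le1$. With a suitable gain, (1.4) gives an average excess error at most $\eta J$ as soon as

$$N\ge K\,\frac{|x_0-x^*|^2}{\eta J}\Big(\frac\Gamma\eta+(\tau+r)\Lambda\Big).$$

For $r\le\tau+\Gamma/(\eta\Lambda)$, this is at most twice its value at $r=0$. The pipeline performs the iterations $r$ times as fast, so the guaranteed running time is divided by at least $r/2$.

The next example shows that the orders in (1.3) and in the noise term of (1.4) are attained.

**Proposition 4.4.** *For all $d,\tau\ge1$ and every positive multiple $r$ of $\tau$, there are signals satisfying (A1) and (A2) with $M=1$, $P=Q=I$, $J=1$ and $\Gamma=\tau d$, and there are delays at most $r$, with the following properties. If $a(\Gamma+4(\tau+r)\Lambda)\ge18$, then $E|x_n|^2$ is unbounded. For every $a>0$,*

$$\limsup_nE|x_n-x^*|^2\ge a\Gamma/2.$$

Proof: Let the $d+1$ entries of $(y_n,\psi_n)$ be independent random signs, drawn afresh at the multiples of $\tau$ and held in between. Then $x^*=0$ and $\Lambda=1$. Take $r_n=n\bmod r$. Since $E(y_ny_n'-I)^2=(d-1)I$,

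$$E|x_{(i+1)r}|^2=\big[1-ar\big(2-a(\Gamma+r-\tau)\big)\big]E|x_{ir}|^2+a^2r\Gamma.$$

The factor in brackets equals $(1-ar)^2+a^2r\tau(d-1)$, so it is non-negative. The sequence is unbounded if $a(\Gamma+r-\tau)\ge2$. Otherwise it tends to $a\Gamma/(2-a(\Gamma+r-\tau))\ge a\Gamma/2$. It remains to note that $\Gamma+4(\tau+r)\le9(\Gamma+r-\tau)$. ∎

## 5. Conclusion

We close with four remarks on the scope of the results.

(1) Consider Frost's broadband array with $T$ taps behind each sensor, so that $P=I_T\otimes P_0$. Suppose the sensor snapshots are stationary and satisfy (A1) and (A2) with memory $\tau_0$. Let $\Gamma_0$ be the first quantity in (1.2) for these snapshots and $P_0$. Then $\Gamma\le T\Gamma_0$, $\Lambda\le\Gamma_0$ and $\tau\le T+\tau_0$. Hence gains of order $1/((T+\tau_0+r)\Gamma_0)$ are admissible. A bound that multiplies dimension by memory would require order $1/T^2$.

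(2) The matrix-valued problem of [17] reduces to the present one. Several reference signals are treated column by column. If $y_n$ has $l$ columns, they are presented as $l$ consecutive samples that read the same weights. This replaces $\tau$ by $l\tau$ and $r$ by $lr+l-1$.

(3) No truncation of the iterates is used, although the signals may be unbounded. The almost sure theorem of [17] applies to some signals outside (A1) and (A2), so neither result contains the other.

(4) We have not optimized $c$ and $K$. Proposition 4.4 shows that the terms $\Gamma$ and $r\Lambda$ in (1.3) are both needed. It does not decide whether $\tau\Lambda$ can be reduced when that term is the largest of the three.
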